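# A Distribution-Free Electricity Market Clearing Formulation with Consistent Pricing and Bounded Total Uplift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic market clearing provides consistent prices, cost recovery and revenue adequacy in expectation, under a distribution that the operator must know. We prove that in a repeated market these properties can be obtained cumulatively, on every sample path, with no distribution. We assume convex bids that are taken as costs, bounded capacities, a price cap enforced by penalized imbalances, and an operator that is the counterparty of day-ahead trades. For any $\varepsilon>0$ we construct a deterministic clearing with standard two-settlement payments whose total uplift, over all agents and all time, is at most $\varepsilon$. Over $T$ days, any virtual bidding strategy in a prescribed list earns $O(\sqrt{T\log T})$. The surplus lost against any listed scheduling policy, or against the best fixed schedule in hindsight, is $O(\sqrt{T\log T})$. This order is optimal in the worst case, even among mechanisms that know the distribution and use arbitrary transfers. With zero uplift or indivisible commitments, linear loss can be unavoidable. The guarantees extend to convex multi-stage markets with intraday ramping and storage.

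## 1. Introduction

An independent system operator (ISO) must fix day-ahead quantities and prices before generation, demand and line capacities are known. It wants an efficient schedule and day-ahead prices that are unbiased for real-time prices. It also wants participants to recover their costs without uplift, and it must not run a deficit.

Zavala, Kim, Anitescu and Birge (2017) show that clearing with point forecasts can fail on all of these counts, and that a stochastic formulation repairs the failures in expectation. They interpret expectations as long-run averages over repeated days. That interpretation is valid only if the ISO's distribution is correct. Under a wrong distribution, uplift can grow linearly with time. Even under the correct one, a run of bad days can produce large losses.

Those authors leave distributional errors, multi-stage models and scalability for future work. They also question whether suppliers and consumers can be made whole in each scenario. We study the question behind these problems: can a market have the long-run properties of stochastic clearing when nobody knows the distribution, or when none exists?

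### 1.1. Previous Work

Pritchard et al. (2010) and Morales et al. (2012) establish revenue adequacy in expectation, and the latter also establish cost recovery in expectation. Zavala et al. (2017) bound the expected price distortion by the incremental bid prices. All of these results refer to the distribution used for clearing.

Zakeri et al. (2019) remove the day-ahead network constraints. They obtain revenue adequacy in every scenario and cost recovery in expectation. Cory-Wright et al. (2018) give a payment rule that exchanges these two roles. Kazempour et al. (2018) obtain both properties by scenario, at the expense of social surplus. Dvorkin (2020) replaces scenarios with chance constraints, and Hübner (2026) proposes state-contingent contracts. These designs still rely on a probability model held by the operator or by the bidders. Norambuena-Guzman et al. (2026) remove make-whole payments from multi-interval dispatch by changing the uniform price. Their subject is the pricing of the dispatch rather than its efficiency.

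Learning has been studied for virtual bidders (Mather et al. 2017, Baltaoglu et al. 2018) and for equilibrium pricing with unknown costs (Jalota et al. 2023). In bilateral trade, Bernasconi et al. (2024) show that making budget balance cumulative permits sublinear regret against arbitrary sequences. We use a similar relaxation for every agent at once.

Our tools come from online learning.

- The capital process in Section 3.2 is the iProd potential of Koolen and van Erven (2015). The route from its second-order bound to logarithmic loss follows van Erven and Koolen (2016).
- Constant regret against one alternative, and its $\sqrt{T\log T}$ cost against the others, appear in Even-Dar et al. (2008) and Streeter and McMahan (2012). Orabona and Pál (2016) develop the betting interpretation.
- Setting a forecast so that a bettor cannot gain is defensive forecasting (Vovk et al. 2005). Zhao and Ermon (2021) and Noarov et al. (2023) connect online forecasts to the decisions of their users.
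- Aggregating countably many policies under ergodic data goes back at least to Algoet (1994).

### 1.2. Contributions of This Work

We construct one clearing that bounds uplift, price distortion and surplus loss together, for every sequence of bids and capacities in the market of Section 2 (Theorem 1). To our knowledge, no earlier electricity market design does so.

The difficulty is that the requirements interact. Real-time prices depend on the schedule, and one day-ahead price must protect buyers, sellers and the ISO. We give each agent a betting account that cannot be overdrawn, and we let the price clear the accounts against each other. Market clearing then limits every account to linear growth. A persistent price bias or scheduling error would make some account grow exponentially, so neither can occur.

We also prove the following.

- With independent, identically distributed days and quadratic growth of the expected cost, the expected loss is $O(\log T)$. With stationary ergodic data, a countable list of rules attains the cost of stochastic clearing under the true conditional distribution (Theorem 2).
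- The guarantees extend to convex multi-stage markets in which no constraint links different days (Theorem 3).
- Bounded uplift forces a worst-case loss of order $\sqrt{T\log T}$ even when the distribution is known (Theorem 4). Knowing the distribution therefore does not improve the worst-case order.

Section 2 describes the market, Section 3 the formulations, and Section 4 the metrics. Section 5 proves the guarantees, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Market Setting

We use the energy-only market of Zavala et al. (2017), repeated on days $t=1,2,\dots$. We omit $t$ when discussing a single day.

There are finite sets of nodes $\mathcal N$ and participants $\mathcal I$. Participant $i$ is located at node $n(i)$, and $\mathcal I_n$ is the set of participants at node $n$. Quantities are net sales. They lie in $\mathcal X_i=[0,c_i]$ for a supplier and in $\mathcal X_i=[-c_i,0]$ for a consumer, where $c_i>0$. Let $\mathcal X=\prod_i\mathcal X_i$ and $\bar c=\sum_i c_i$.

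Each day, participant $i$ bids a price $\alpha_i\in[0,P]$ and incremental prices $\Delta\alpha_i^\pm\in[0,\Delta]$, where $P>0$. A day-ahead quantity $x_i$ followed by a real-time quantity $X_i$ costs

$$C_i(x_i,X_i)=\alpha_iX_i+\Delta\alpha_i^+(X_i-x_i)_++\Delta\alpha_i^-(X_i-x_i)_-.$$

As in that work, we treat bids as true costs.

After the day-ahead market closes, the capacities $\omega$ are revealed. They determine closed intervals $\mathcal X_i(\omega)\subseteq\mathcal X_i$, and a polytope $\mathcal F(\omega)$ of nodal net inflows allowed by the DC network. Each of these sets contains zero. The real-time market solves

$$
\begin{aligned}
Q(x)=\min_{X,f,e}\quad&\sum_iC_i(x_i,X_i)+P\|e\|_1\\
\text{s.t.}\quad&\sum_{i\in\mathcal I_n}X_i+f_n+e_n=0\quad(\Pi_n),\qquad n\in\mathcal N,\\
&X_i\in\mathcal X_i(\omega),\quad f\in\mathcal F(\omega).
\end{aligned}\tag{1}
$$

The imbalance $e$ represents emergency supply or disposal, paid for by the ISO. It caps real-time prices at $\pm P$. Any optimal primal and dual solutions of (1) may be used. Since $C_i$ is $\Delta$-Lipschitz in $x_i$,

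$$|Q(x)-Q(x')|\le\Delta\|x-x'\|_1.\tag{2}$$

Unless stated otherwise, bids and capacities form an arbitrary sequence, which may react to earlier decisions. We write $\Lambda=2P+\Delta$.

## 3. Clearing Formulations

### 3.1. Stochastic Formulation

For fixed bids and a given distribution of $\omega$, let

$$F(x)=\mathbb E[Q(x)],\qquad F^*=\min_{x\in\mathcal X}F(x).\tag{3}$$

The formulation of Zavala et al. adds day-ahead balance constraints and nonnegative flow and angle penalties, and it sets $e=0$. It permits $x\notin\mathcal X$, but projecting $x$ onto $\mathcal X$ never increases $Q$. Hence $F^*$ is at most its optimal value, and a loss bound against (3) also holds against that formulation.

### 3.2. Distribution-Free Formulation

Fix $\varepsilon>0$. Let $m=|\mathcal I|+|\mathcal N|$ and $\varepsilon_0=\varepsilon/m$. The formulation takes two kinds of lists as input. Each list is finite or countable, and its entries may use any information available before the day-ahead market clears.

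- **Rules.** Participant $i$ has rules $k=1,2,\dots$ with weights $\rho_{ik}>0$ that sum to at most $1$. Each day, rule $k$ proposes a continuous curve $x_{ik}:[-P,P]\to\mathcal X_i$, which gives a quantity for each local price. The curve may be constant. For example, it may be the quantity recommended by someone's stochastic model.
- **Tests.** Node $n$ has tests $j$ with weights $\rho_{nj}>0$ that sum to at most $1/2$. Each day, test $j$ proposes a continuous curve $\phi_{nj}:[-P,P]\to[-1,1]$. A test is a virtual bidding strategy of unit size.

Each rule and test receives a daily score $a_t\in[-1,1]$. Its *capital* and *stake* after day $t$ are

$$K_t=2\int_0^{1/2}\prod_{t'\le t}(1+\eta a_{t'})\,d\eta,\qquad S_t=2\int_0^{1/2}\eta\prod_{t'\le t}(1+\eta a_{t'})\,d\eta.$$

They satisfy

$$K_0=1,\qquad 0<S_t\le K_t\le(3/2)^t,\qquad K_t-K_{t-1}=S_{t-1}a_t.\tag{4}$$

Day $t$ is cleared in four steps, using the stakes from day $t-1$.

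**Step 1 (participant curves).** Set

$$v_{ik}=\frac{\varepsilon_0\rho_{ik}S_{ik}}{\Lambda c_i},\qquad x_i(p)=\frac{\sum_kv_{ik}x_{ik}(p)}{1+\sum_kv_{ik}}\in\mathcal X_i.$$

**Step 2 (ISO curves).** For every $i\in\mathcal I_n$ and every rule $k$, the list at node $n$ also contains an *internal test* of weight $\rho_{ik}/(2m)$. Its curve is $(x_i(p)-x_{ik}(p))/c_i$. The weights at each node then sum to at most $1$. Summing over all tests at $n$, set

$$z_n(p)=\frac{\varepsilon_0}{2P}\sum_j\rho_{nj}S_{nj}\phi_{nj}(p).$$

**Step 3 (day-ahead prices).** The excess supply $E_n(p)=\sum_{i\in\mathcal I_n}x_i(p)+z_n(p)$ is continuous, because (4) makes all the series converge uniformly. If $E_n(-P)\ge0$, set $\pi_n=-P$. Otherwise, if $E_n(P)\le0$, set $\pi_n=P$. Otherwise, let $\pi_n$ be a zero of $E_n$. In each case,

$$E_n(\pi_n)(\pi_n-p)\le0\qquad\text{for all }p\in[-P,P].\tag{5}$$

The schedule is $x_i=x_i(\pi_{n(i)})$, and the ISO buys the net position $y_n=\sum_{i\in\mathcal I_n}x_i$. From now on, a curve written without an argument is evaluated at the cleared price.

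**Step 4 (real time and scores).** Solve (1). For $x_i'\in\mathbb R$, define

$$H_i(x_i')=\max_{X\in\mathcal X_i(\omega)}\{\Pi_{n(i)}X-C_i(x_i',X)\}.$$

This function is concave and $\Delta$-Lipschitz. Let $\kappa_i$ be a supergradient at $x_i$, and let $s_i=\pi_{n(i)}-\Pi_{n(i)}+\kappa_i$. Then $|s_i|\le\Lambda$. Assign the scores

$$a_{ik}=\frac{(x_{ik}-x_i)s_i}{\Lambda c_i},\qquad a_{nj}=\frac{\phi_{nj}\cdot(\pi_n-\Pi_n)}{2P}.$$

Given the lists, the day-ahead stage solves one scalar equation per node and uses no scenarios. The network acts through the real-time prices. As in Zakeri et al. (2019), the schedule need not be a balanced power flow. The ISO bears the resulting financial risk, which Theorem 1 controls.

## 4. ISO Performance Metrics for Market Clearing

We replace each expected metric of Zavala et al. with a sum along the realized path.

### 4.1. Payments, Uplift and Revenue Adequacy

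Participant $i$ receives the standard payment $x_i\pi_{n(i)}+(X_i-x_i)\Pi_{n(i)}$. Its profit $U_i$ is this payment minus $C_i(x_i,X_i)$. The ISO's profit $U_0$ is minus the sum of all payments, minus $P\|e\|_1$. The profits add up to the social surplus $-Q(x)$.

**Definition 1 (Total Uplift).** The total uplift is

$$\mathcal M^U=\sum_{i\in\mathcal I\cup\{0\}}\ \sup_{T\ge1}\Big(-\sum_{t\le T}U_{i,t}\Big)_+.$$

It is the smallest one-time subsidy that keeps every participant and the ISO cumulatively whole on every date. It therefore measures both cost recovery and revenue adequacy.

### 4.2. Pricing Consistency

**Definition 2 (Tested Distortion).** The distortion detected by test $j$ at node $n$ is

$$\mathcal M^\pi_{nj}(T)=\sum_{t\le T}\phi_{nj,t}\cdot(\pi_{n,t}-\Pi_{n,t}).$$

This is the profit of a price-taking virtual bidder. The constant tests $\pm1$ measure the cumulative premium. Other tests detect premia that are predictable from the weather, the bids or the price itself.

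### 4.3. Social Surplus

**Definition 3 (Surplus Loss).** A *reference schedule* has the form $x^*_{i,t}=\sum_k\theta_{ik}x_{ik,t}$, where each $\theta_i$ is a finitely supported probability vector that does not depend on $t$. The loss against it is

$$\mathcal M^S(T)=\sum_{t\le T}\big(Q_t(x_t)-Q_t(x_t^*)\big).$$

The vectors $\theta_i$ may be chosen in hindsight and may differ across participants.

## 5. Properties of Distribution-Free Clearing

### 5.1. Prices and Accounts

We first record what real-time duality provides. Define

$$U_i(x_i')=x_i'(\pi_{n(i)}-\Pi_{n(i)})+H_i(x_i').$$

This is the best profit available to participant $i$ at the realized prices if its day-ahead quantity is $x_i'$.

**Lemma 1.** *On every day, $|\Pi_n|\le P$ for all $n$, and*

$$U_i=U_i(x_i)\ge x_is_i,\qquad U_i(x_i')-U_i\le(x_i'-x_i)s_i,\tag{6}$$

$$U_0\ge-\sum_ny_n(\pi_n-\Pi_n),\tag{7}$$

$$Q(x)-Q(x')\le\sum_i\kappa_i(x_i'-x_i)\qquad\text{for all }x'\in\mathcal X.\tag{8}$$

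*Proof.* Dualize the balance constraints of (1). The dual function is finite exactly when $\|\Pi\|_\infty\le P$. For such $\Pi$, weak duality gives

$$Q(x')\ge-\sum_iH_i(x_i')-\max_{f'\in\mathcal F(\omega)}\Pi\cdot f'.\tag{9}$$

At the real-time prices, equality holds for $x'=x$. Thus $Q(x)-Q(x')\le\sum_i(H_i(x_i')-H_i(x_i))$, and concavity gives (8).

An optimal dispatch minimizes the Lagrange function. Hence $X_i$ attains $H_i(x_i)$, and $\Pi\cdot e=P\|e\|_1$. Also $\Pi\cdot f\ge0$, because $0\in\mathcal F(\omega)$.

The first of these facts gives $U_i=U_i(x_i)$. The concave function $U_i(\cdot)$ has supergradient $s_i$ at $x_i$, which is the second inequality in (6). The first inequality follows by taking $x_i'=0$, since $U_i(0)=H_i(0)\ge0$.

Finally, the balance constraints give $U_0=-\sum_ny_n(\pi_n-\Pi_n)+\Pi\cdot f$, which proves (7). ∎

The next lemma is a version of the bound of Koolen and van Erven (2015). For $0\le V\le T$ and $L>0$, let

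$$\psi(V,L)=\min\{T,\ 2\sqrt{VL}+4L\}.$$

Considering the cases $L\le T$ and $L>T$ shows that $\psi(V,L)\le6\sqrt{TL}$.

**Lemma 2.** *Let $a_1,\dots,a_T\in[-1,1]$. If $L>0$ and $L\ge\ln(eTK_T)$, then $\sum_ta_t\le\psi(\sum_ta_t^2,L)$.*

*Proof.* Put $R=\sum_ta_t\le T$, $V=\sum_ta_t^2$ and $h(\eta)=\eta R-\eta^2V$. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, the integrand of $K_T$ is at least $e^{h(\eta)}$.

On $[0,1/2]$ we have $|h'|\le2T$. Each $\eta$ in this range therefore lies in a subinterval of length $1/(2T)$ on which $h\ge h(\eta)-1$. It follows that $K_T\ge e^{h(\eta)-1}/T$, so $h(\eta)\le L$.

Thus $R\le L/\eta+\eta V$ for all $\eta\in(0,1/2]$. If $V\ge4L$, take $\eta=\sqrt{L/V}$ to get $R\le2\sqrt{VL}$. Otherwise take $\eta=1/2$ to get $R\le4L$. ∎

We now show that a weighted sum of capitals behaves as an account that cannot be overdrawn.

**Lemma 3.** *Let $B,\varepsilon_0>0$, and let the weights $\rho_k>0$, $k\ge1$, sum to at most $1$. On each day let $r_0=0,r_1,r_2,\dots$ be numbers with $|r_k-r_l|\le B$ for all $k,l\ge0$. Using the previous day's stakes, set $v_0=1$, $v_k=\varepsilon_0\rho_kS_k/B$ for $k\ge1$, and*

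$$w_k=\frac{v_k}{\sum_{l\ge0}v_l},\qquad\bar r=\sum_{k\ge0}w_kr_k,\qquad a_k=\frac{r_k-\bar r}{B}.$$

*Then for all $T$ and all $k\ge1$,*

$$\sum_{t\le T}\bar r_t\ge-\varepsilon_0,\qquad K_{k,T}\le\frac{1+BT/\varepsilon_0}{\rho_k}.$$

*Proof.* Let $A_t=\varepsilon_0\sum_{k\ge1}\rho_kK_{k,t}$. By (4) and the identity $\sum_{k\ge0}v_k(r_k-\bar r)=0$,

$$A_t-A_{t-1}=\sum_{k\ge1}v_k(r_k-\bar r)=\bar r_t.$$

The first claim follows from $A_T\ge0$ and $A_0\le\varepsilon_0$. The second follows from $\varepsilon_0\rho_kK_{k,T}\le A_T\le\varepsilon_0+BT$. ∎

### 5.2. Arbitrary Sequences

For $\rho\in(0,1]$, define

$$L_T(\rho)=\ln\frac{2em^2T(1+\Lambda\bar cT/\varepsilon)}{\rho}.$$

**Theorem 1.** *Consider the market of Section 2, cleared as in Section 3.2. For every sequence of bids and capacities, every $T\ge1$ and every $\rho\in(0,1]$, the following hold with $L=L_T(\rho)$.*

*(a) (Cost recovery and revenue adequacy.) $\mathcal M^U\le\varepsilon$.*

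*(b) (Price consistency.) Every test of weight at least $\rho$ satisfies $\mathcal M^\pi_{nj}(T)\le12P\sqrt{TL}$.*

*(c) (Opportunity cost.) Every rule of weight at least $\rho$ satisfies*

$$\sum_{t\le T}\big(U_{i,t}(x_{ik,t})-U_{i,t}\big)\le6\Lambda c_i\sqrt{TL}.$$

*(d) (Efficiency.) Every reference schedule formed from rules of weight at least $\rho$ satisfies*

$$\mathcal M^S(T)\le12\Lambda\bar c\sqrt{TL}.$$

*Proof.* *Participant accounts.* Apply Lemma 3 to participant $i$ with $r_k=x_{ik}s_i$ and $B=\Lambda c_i$. By Step 1, $\bar r=x_is_i$, and the scores agree with those of Step 4. By (6),

$$\sum_{t\le T}U_{i,t}\ge\sum_{t\le T}x_{i,t}s_{i,t}\ge-\varepsilon_0.\tag{10}$$

Suppose $\rho_{ik}\ge\rho$. Lemma 3 gives $\ln(eTK_{ik,T})\le L$. Put $V_{ik}=\sum_{t\le T}(x_{ik,t}-x_{i,t})^2/c_i^2$, and note that $\sum_ta_{ik,t}^2\le V_{ik}\le T$. Lemma 2 yields

$$\sum_{t\le T}(x_{ik,t}-x_{i,t})s_{i,t}\le\Lambda c_i\,\psi(V_{ik},L).\tag{11}$$

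Together with (6), this proves (c).

*ISO accounts.* Let $A_{n,t}=\varepsilon_0\sum_j\rho_{nj}K_{nj,t}$. By (4), and by (5) with $p=\Pi_n$,

$$A_{n,t}-A_{n,t-1}=z_n\cdot(\pi_n-\Pi_n)\le-y_n(\pi_n-\Pi_n).\tag{12}$$

Sum over days and nodes. Using (7), $A_{n,T}\ge0$ and $A_{n,0}\le\varepsilon_0$, we obtain $\sum_{t\le T}U_{0,t}\ge-|\mathcal N|\varepsilon_0$. With (10), this proves (a).

The stakes in $z_n$ may be large, but the right side of (12) involves only physical quantities. It is at most $2P\bar c\le\Lambda\bar c$. Hence $A_{n,T}\le\varepsilon_0+\Lambda\bar cT$. Every test of weight at least $\rho/(2m)$ therefore satisfies

$$K_{nj,T}\le\frac{2m}{\rho}\Big(1+\frac{m\Lambda\bar cT}{\varepsilon}\Big),$$

and so $\ln(eTK_{nj,T})\le L$. Since $|a_{nj}|\le|\phi_{nj}|$, Lemma 2 gives

$$\mathcal M^\pi_{nj}(T)\le2P\,\psi\Big(\sum_{t\le T}\phi_{nj,t}^2,\ L\Big).\tag{13}$$

This proves (b).

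*Surplus.* By (8) and the definition of $s_i$,

$$Q(x)-Q(x^*)\le\sum_{i,k}\theta_{ik}\Big[(x_{ik}-x_i)s_i+(x_i-x_{ik})(\pi_{n(i)}-\Pi_{n(i)})\Big].$$

Sum over days. The first term in brackets is bounded by (11). The second sums to $c_i$ times the distortion of the internal test for $(i,k)$, which is bounded by (13). Since $2P\le\Lambda$,

$$\mathcal M^S(T)\le2\Lambda\sum_ic_i\sum_k\theta_{ik}\,\psi(V_{ik},L).\tag{14}$$

This proves (d). ∎

Part (a) also has a daily form. Open each account with $\varepsilon_0$. Each day, move $x_is_i$ from participant $i$'s profit into its account, and move $z_n\cdot(\pi_n-\Pi_n)$ from the ISO's profit into the account of node $n$. Negative amounts are withdrawals. By (6), (7) and (12), every agent keeps a nonnegative profit on every day and in every scenario. No account is ever overdrawn.

Two rules per participant suffice to compete with the stochastic formulation.

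**Corollary 1.** *Give each participant two constant rules, the endpoints of $\mathcal X_i$, each of weight $1/2$. Then for every sequence and every $T$,*

$$\frac1T\sum_{t\le T}Q_t(x_t)\le\min_{x\in\mathcal X}\frac1T\sum_{t\le T}Q_t(x)+12\Lambda\bar c\sqrt{\frac{L_T(1/2)}{T}}.$$

*Proof.* Every constant schedule is a reference schedule. Apply Theorem 1(d). ∎

With fixed bids, the minimum is $F^*$ for the empirical distribution of the $T$ days. The clearing thus approaches the cost of an ISO that was told this distribution in advance.

The next result controls prices day by day. A *forecast* at a node is a sequence $\hat\Pi_t\in[-P,P]$, with $\hat\Pi_t$ available before the price on day $t$ is set. If all rules propose constant curves, the schedule is known by then, and the forecast may depend on it.

**Corollary 2.** *Suppose a node lists the test $(p-\hat\Pi_t)/(2P)$ with weight $\rho$. Then at that node, for every sequence,*

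$$\sum_{t\le T}(\pi_t-\Pi_t)^2\le\sum_{t\le T}(\hat\Pi_t-\Pi_t)^2+48P^2L_T(\rho).$$

*Suppose also that the data are random and $\hat\Pi_t=\mathbb E_t[\Pi_t]$, where $\mathbb E_t$ conditions on the information available once $\pi_t$ is posted. Then*

$$\mathbb E\sum_{t\le T}\big(\pi_t-\mathbb E_t[\Pi_t]\big)^2\le48P^2L_T(\rho).$$

*Proof.* Let $L=L_T(\rho)$ and $D=\sum_t(\pi_t-\hat\Pi_t)^2$. By (13),

$$2\sum_t(\pi_t-\hat\Pi_t)(\pi_t-\Pi_t)\le8P\sqrt{DL}+32P^2L\le D+48P^2L.$$

The first claim follows from the identity

$$(\pi-\Pi)^2-(\hat\Pi-\Pi)^2=2(\pi-\hat\Pi)(\pi-\Pi)-(\pi-\hat\Pi)^2.$$

If $\hat\Pi=\mathbb E_t[\Pi]$, the right side has conditional expectation $(\pi-\hat\Pi)^2$. This gives the second claim. ∎

The quantity $\pi_t-\mathbb E_t[\Pi_t]$ is the price distortion of Zavala et al. Its squares have a logarithmic expected sum whenever one listed forecast is correct. The ISO need not know which one it is.

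### 5.3. Random Sequences

We next compare with stochastic clearing under the true distribution. Theorem 1 continues to hold on every path.

**Theorem 2.** *(a) Suppose the bids are fixed, and each $\omega_t$ is drawn from the same distribution, independently of everything that precedes it. Suppose that for some $x^*\in\mathcal X$ and $\sigma>0$,*

$$F(x)-F(x^*)\ge\sigma\sum_i(x_i-x_i^*)^2/c_i\qquad\text{for all }x\in\mathcal X.\tag{15}$$

*For a horizon $T$, let each participant's rules be the $T+1$ equally spaced constants spanning $\mathcal X_i$, each of weight $1/(T+1)$. Then*

$$\mathbb E\sum_{t\le T}Q_t(x_t)-TF^*\le\Lambda\bar c\,\Big(30+\frac{32\Lambda}{\sigma}\Big)L_T\Big(\frac1{T+1}\Big)=O(\log T).$$

*Condition (15) holds whenever there are finitely many scenarios and (3) has a unique solution.*

*(b) Let $u_t$ be a vector of public day-ahead information that includes the bids. There are countable lists of rules, independent of the distribution, with the following property. For every stationary ergodic process $(u_t,\omega_t)_{t\in\mathbb Z}$ of the given finite dimension, almost surely,*

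$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}Q_t(x_t)\le\inf_\chi\mathbb E\big[Q_0\big(\chi(u_0,u_{-1},\omega_{-1},u_{-2},\omega_{-2},\dots)\big)\big].$$

*The infimum is over all Borel policies $\chi$ with values in $\mathcal X$.*

*Proof.* (a) Let $L=L_T(1/(T+1))\ge1$, and let $\ell$ be the expected loss. By independence, $\ell=\mathbb E\sum_t(F(x_t)-F^*)$.

Choose grid points $\tilde x_i$ with $|\tilde x_i-x_i^*|\le c_i/T$, and let $V_i$ be the corresponding values of $V_{ik}$. By (2), $T(F(\tilde x)-F^*)\le\Lambda\bar c$. Moreover,

$$V_i\le2\sum_t(x_{i,t}-x_i^*)^2/c_i^2+2,$$

so (15) gives $\mathbb E\sum_ic_iV_i\le2\ell/\sigma+2\bar c$. By (14) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\ell&\le\Lambda\bar c+8\Lambda\bar cL+4\Lambda\sqrt{\bar cL(2\ell/\sigma+2\bar c)}\\
&\le15\Lambda\bar cL+\frac\ell2+\frac{16\Lambda^2\bar cL}{\sigma}.
\end{aligned}
$$

Rearranging proves the bound.

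With finitely many scenarios, $F$ is convex and piecewise linear on $\mathcal X$. A unique minimizer then satisfies $F(x)-F^*\ge\sigma\|x-x^*\|_1$ for some $\sigma>0$. This implies (15), since $|x_i-x_i^*|\le c_i$.

(b) Apply $\arctan$ to each coordinate of the history. Let participant $i$'s rules be the polynomials with rational coefficients in finitely many of these coordinates, projected onto $\mathcal X_i$. A rule proposes zero until its inputs have been observed. Give the $k$th rule weight $2^{-k}$.

The transformed histories lie in a compact metrizable cube. Continuous functions on this cube are dense in $L^1$ for every Borel probability measure. By the Stone–Weierstrass theorem, so are the rational polynomials. Thus, by (2), for each $\chi$ and $\delta>0$ there is a choice of one rule per participant whose stationary expected cost is within $\delta$ of that of $\chi$.

Costs are bounded, so by Birkhoff's theorem the average cost of this choice converges almost surely to its expectation. Theorem 1(d) bounds the limit superior for $x_t$ by the same number. Taking a sequence of policies approaching the infimum, with $\delta\to0$, completes the proof. ∎

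### 5.4. Multiple Stages

We now let information arrive over finitely many rounds within each day. Each round trades finitely many *products*, where a product is energy at one node in one delivery period. A *plan* $q$ lists an agent's net sales in all rounds, and $p$ lists all the prices.

The agents $i\in\mathcal J$ are the participants and the network, which belongs to the ISO. On each day, agent $i$ has a convex cost $C_i(q)\in[-B_i,+\infty]$ with $C_i(0)=0$, where $B_i>0$ is fixed. This cost is known by the end of the day. Infinite values encode capacity, flow, ramping and storage constraints within the day. No constraint links different days. In every round, unmatched quantities are covered physically at penalty $P$.

Each agent has a finite list of *bidding rules*, with positive weights that sum to at most $1$. In each round, a rule submits a bid $\beta$, which is a finite, lower semicontinuous, convex function on a nonempty compact convex set of trades. The bid may depend on all information so far, including the rule's own earlier trades. We require rules to be *admissible*: every plan that a rule can end with satisfies

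$$|p\cdot q-C_i(q)|\le B_i\qquad\text{whenever }\|p\|_\infty\le P.$$

An additional rule $0$ never trades.

There is also one list of tests, with positive weights that sum to at most $1$. Test $j$ names a product and two rounds $\tau<\tau'$ in which it is traded. Before round $\tau$ clears, the test chooses a number $\phi_j\in[-1,1]$. Let $d_j$ be the product's price in round $\tau$ minus its price in round $\tau'$. The test's score is $\phi_jd_j/(2P)$.

In this subsection let $m=|\mathcal J|+1$, $\varepsilon_0=\varepsilon/m$ and $B=\sum_iB_i$. At the start of each day, compute shares $w_{ik}$ as in Lemma 3, with range $2B_i$. For each test, the ISO sells $\varepsilon_0\rho_jS_j\phi_j/(2P)$ in the earlier round and buys it back in the later one. Call the resulting plan $z$. Round $\tau$ solves the deterministic convex program

$$\min\ \sum_{i,k}w_{ik}\beta_{ik}(q_{ik,\tau})+P\|e_\tau\|_1\qquad\text{s.t.}\qquad\sum_{i,k}w_{ik}q_{ik,\tau}+z_\tau+e_\tau=0.\tag{16}$$

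A solution exists by compactness. The penalty is finite everywhere, so the subdifferential sum rule provides a multiplier $p_\tau$ with

$$\|p_\tau\|_\infty\le P,\qquad p_\tau\cdot e_\tau=P\|e_\tau\|_1.\tag{17}$$

Agent $i$ implements $q_i=\sum_kw_{ik}q_{ik}$ and earns $U_i=p\cdot q_i-C_i(q_i)$. The ISO earns the network's profit plus $p\cdot z$. Rules are scored as in Lemma 3, with $r_{ik}=p\cdot q_{ik}-C_i(q_{ik})$. The day's social cost is $Z=\sum_iC_i(q_i)+P\|e\|_1$.

**Theorem 3.** *In this multi-stage market, for every sequence of days, each plan $q_i$ is feasible and $\mathcal M^U\le\varepsilon$. Let $T\ge1$, $\rho\in(0,1]$ and $L=\ln(emT(1+2BT/\varepsilon)/\rho)$. Every test of weight at least $\rho$ satisfies*

$$\sum_{t\le T}\phi_{j,t}d_{j,t}\le12P\sqrt{TL}.$$

*For any rules $k_i$ of weight at least $\rho$, let $Z^*=\sum_iC_i(q_{ik_i})+P\|\sum_iq_{ik_i}\|_1$. Then*

$$\sum_{t\le T}(Z_t-Z_t^*)\le12B\sqrt{TL}+\varepsilon.$$

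*Proof.* Convexity and admissibility imply that $C_i(q_i)$ is finite and that $U_i\ge\bar r_i$. Lemmas 2 and 3 give

$$\sum_{t\le T}U_{i,t}\ge-\varepsilon_0,\qquad\sum_{t\le T}(r_{ik_i,t}-U_{i,t})\le12B_i\sqrt{TL}.\tag{18}$$

By (4), the account $A_t=\varepsilon_0\sum_j\rho_jK_{j,t}$ changes by $p\cdot z$ each day. Hence $\sum_{t\le T}p_t\cdot z_t\ge-\varepsilon_0$, and the uplift bound follows.

The balance constraints in (16), together with (17), give

$$\sum_iU_i+p\cdot z=-Z.\tag{19}$$

Since $-Z\le B$, equations (18) and (19) imply

$$A_T\le\varepsilon_0+BT+|\mathcal J|\varepsilon_0=\varepsilon+BT.$$

Thus $K_{j,T}\le m(1+BT/\varepsilon)/\rho$, and Lemma 2 gives the bound on tests.

Finally, $\|p\|_\infty\le P$ implies $\sum_ir_{ik_i}\ge-Z^*$. By (19),

$$Z-Z^*\le\sum_i(r_{ik_i}-U_i)-p\cdot z.$$

Summing over days and using (18) proves the last claim. ∎

A nonanticipative dispatch policy gives each agent a rule whose bids have one-point domains. If these rules are admissible and listed, then $Z^*$ is the cost of that policy. The single-round auctions (16) therefore match any such multi-stage stochastic policy in long-run average cost, with uniform prices and bounded total uplift.

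## 6. Limits of Clearing with Bounded Uplift

Consider a system with one node and $P=2$. A supplier has capacity $1$ and bid price $1$. A consumer has bid price $2$. Its capacity on day $t$ is $1$ if $\xi_t=1$ and $0$ if $\xi_t=-1$. All incremental bid prices equal $1/2$. The $\xi_t\in\{-1,1\}$ are independent with mean $\mu\in(0,1)$.

Let $g,d\in[0,1]$ be the day-ahead supply and demand, and put $b=(g+d)/2$. The best real-time surplus is

$$-Q=b\,\xi.\tag{20}$$

Indeed, (9) gives the upper bound, with $\Pi=3/2$ when $\xi=1$ and $\Pi=1/2$ when $\xi=-1$. Trading one unit in the first case and nothing in the second attains it.

Stochastic clearing therefore chooses $b=1$ and earns $\mu$ per day in expectation. If the true mean were $-\mu$, the same schedule would need uplift that grows linearly with time.

A *general mechanism* chooses a schedule in $\mathcal X$ before seeing $\xi_t$. It then chooses any feasible dispatch and any transfers among the participants and the ISO. It may randomize, and it may know $\mu$ and $T$. Its *loss* is $\mu T$ minus its expected surplus over $T$ days.

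**Theorem 4.** *Suppose a general mechanism for this system has total uplift at most $\varepsilon$ through day $T$, almost surely.*

*(a) Let $0<\varepsilon\le\sqrt T/2$, and suppose $\mu=\sqrt{\ln(T/\varepsilon^2)/(3T)}<1$. Then the loss is at least*

$$\sqrt{\tfrac13T\ln(T/\varepsilon^2)}-2\sqrt T.$$

*(b) If $\varepsilon=0$, the loss is at least $\mu T$.*

*(c) Suppose commitments are indivisible, meaning that $g=d\in\{0,1\}$. Let $j=\lfloor\varepsilon\rfloor\le T$. Then the loss is at least $\mu\left(\frac{1-\mu}2\right)^j(T-j)$.*

*Proof.* Profits sum to the surplus, whatever the transfers. By (20) and the uplift bound,

$$W_t=\varepsilon+\sum_{t'\le t}b_{t'}\xi_{t'}\ge0\qquad\text{for all }t\le T,$$

almost surely. The loss is at least $\mu T+\varepsilon-\mathbb E_\mu[W_T]$.

Run the same mechanism under the law $\mathbb P_0$ in which the $\xi_t$ are independent fair signs. The true law has density $D=\prod_{t\le T}(1+\mu\xi_t)>0$ with respect to $\mathbb P_0$. The two laws have the same null sets, so $W$ is a nonnegative martingale under $\mathbb P_0$. All norms below refer to $\mathbb P_0$.

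(a) We have $\|W_T\|_1=\varepsilon$. For $M_t=W_t-\varepsilon$, the bound $0\le b_t\le1$ gives $\mathbb E_0[M_t^2]\le t$ and

$$\mathbb E_0[M_t^4]\le\mathbb E_0[M_{t-1}^4]+6(t-1)+1.$$

Thus $\mathbb E_0[M_T^4]\le3T^2$, and $\|W_T\|_4\le\varepsilon+3^{1/4}\sqrt T\le2\sqrt T$. By Hölder's inequality,

$$\|W_T\|_2\le\|W_T\|_1^{1/3}\|W_T\|_4^{2/3}\le(4\varepsilon T)^{1/3}.$$

Also,

$$\|D\|_2=(1+\mu^2)^{T/2}\le e^{\mu^2T/2}=(T/\varepsilon^2)^{1/6}.$$

By the Cauchy–Schwarz inequality, $\mathbb E_\mu[W_T]=\mathbb E_0[DW_T]\le4^{1/3}\sqrt T<2\sqrt T$. This proves (a).

(b) A nonnegative martingale that starts at zero vanishes almost surely. Hence $\mathbb E_\mu[W_T]=0$.

(c) A commitment on day $t$ requires $W_{t-1}\ge1$, since $\xi_t=-1$ has positive probability. Each commitment fails with conditional probability $(1-\mu)/2$. So, with probability at least $((1-\mu)/2)^j$, all of the first $j$ commitments that are made fail. On this event there are at most $j$ commitments in total, because $\varepsilon-j<1$. The expected surplus is at most $\mu$ times the expected number of commitments, which gives the bound. ∎

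Fix $\varepsilon>0$. For this system, Corollary 1 and Theorem 4(a) show that the smallest achievable worst-case loss is $\Theta(\sqrt{T\log T})$. The order is the same for arbitrary sequences as for independent days with a known distribution.

Part (b) is an exact instance of the conflict observed by Kazempour et al. (2018). Theorem 1 shows that, in the long run, any positive one-time credit removes it. Part (c) shows that this conclusion depends on divisibility.

## 7. Conclusions and Future Work

In a repeated convex market with a price cap, the long-run benefits of stochastic clearing do not require a probability model. A deterministic clearing keeps all participants and the ISO whole up to an arbitrarily small one-time credit. Its prices pass every listed test of consistency. Its surplus loss against any listed policy has the best possible worst-case order.

Several issues remain open. First, bids are treated as costs, and Theorem 1(c) concerns price-taking deviations only. A participant with market power could try to influence future stakes. Second, the two-stage formulation lets the ISO hold net day-ahead positions, and a version with balanced day-ahead flows would be useful. Third, Theorem 4(c) shows that a general extension to unit commitment must weaken the uplift or the efficiency guarantee. Finally, a small credit makes the schedule start near zero, and the constants grow with the price cap. We have not tested the formulation numerically, and the length of its initial phase on realistic systems remains to be measured.
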